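# A Short Proof, and a Correction, for Optimal Distributed Output-Feedback Control of Two Interconnected Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-cost linear quadratic Gaussian control of two discrete-time systems with triangular dynamics and nested output information. Gattami and Khorsand stated that the optimal linear controller is determined by two uncoupled and two coupled Riccati equations. We show by example that one of their coupled equations must be corrected. Assuming that the corrected equations have a stabilizing solution, we prove that the resulting controller is optimal among all stabilizing linear controllers with the given information pattern. The proof consists of one completion of squares and one telescoping sum. We also show that the corrected equations have a stabilizing solution whenever the original ones do.

## 1 INTRODUCTION

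When several controllers act on one plant with different measurements, the best policy need not be linear, even for a linear plant with quadratic cost and Gaussian noise [1]. In [2], linear policies were shown to be optimal for *partially nested* information. The basic output-feedback instance is a chain of two systems in which the downstream controller also sees the upstream measurements.

In [3], Gattami and Khorsand proposed a solution of this instance in discrete time, built from two estimators and four Riccati equations. In [4], the continuous-time problem was solved through a structured Youla parameterization, model matching and spectral factorization. In [5], the finite-horizon discrete-time problem was solved in the time domain. That proof uses [2] to restrict attention to linear policies, derives sufficient statistics through a coordinator, solves two augmented centralized problems, and passes from person-by-person to global optimality. In [6], the continuous-time solution was extended to longer chains by nested projections in $\mathcal H_2$, under a nonsingularity assumption. In [7], an elementary proof by completion of squares was given for a model in which the upstream controller measures its own state exactly. There the estimators do not depend on the control gains, so the coupling that makes the general problem difficult is absent.

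This paper gives an elementary proof for the coupled problem of [3]. **Theorem 1 of [3] is false as stated**: in Section 3.4 its controller has cost $6$, while the optimum is $11/2$. We therefore prove it with one Riccati equation and its gain corrected. The problem and the form of the controller are unchanged. The hypothesis, solvability of the Riccati equations, is no stronger than that of [3] (Section 3.5).

The whole optimality proof is in Sections 3.2 and 3.3. We run the two estimators of the candidate controller, with their gains fixed, alongside an *arbitrary* competing controller. Their errors then do not depend on the competitor. After the usual completion of squares a single cross term remains, and it telescopes. No parameterization of controllers, structural theorem or team-theoretic result is needed.

The controller architecture and the splitting of the state into three parts are taken from [3]. The corrected equations are not new: they are the steady-state form of the recursions in [5, Theorem 10], and the counterpart of the equations in [4]. Completion of squares and the use of innovations are classical [8]. Expressing the information through control-independent signals goes back to [2] and is also used in [7]. What we add is the verification argument, the counterexample and the comparison of hypotheses.

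### Notation

We write $y(0:t)$ for $(y(0),\dots,y(t))$ and $\|a\|_X^2$ for $a^TXa$. When the time argument is dropped, $a$ means $a(t)$ and $a^+$ means $a(t+1)$. The block columns of an identity matrix are $I_1$ and $I_2$, with sizes given by the context, and $X_{ij}=I_i^TXI_j$. A matrix is *stable* if its eigenvalues lie in the open unit disc.

## 2 Problem Statement

The plant is

$$x^+=Ax+Bu+w,\qquad y=Cx+v, \tag{1}$$

where each signal has two blocks and

$$A=\begin{bmatrix}A_{11}&0\\A_{21}&A_{22}\end{bmatrix},\quad B=\begin{bmatrix}B_{11}&0\\B_{21}&B_{22}\end{bmatrix},\quad C=\begin{bmatrix}C_{11}&0\\C_{21}&C_{22}\end{bmatrix}. \tag{2}$$

Put $B_2=BI_2$ and $C_1=I_1^TC$. The pairs $(w(t),v(t))$ are independent zero-mean Gaussian vectors with covariance $\begin{bmatrix}W&U\\U^T&V\end{bmatrix}$, which may be singular. The initial state has finite second moment and is independent of the noise.

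The controllers have the form

$$u_1(t)=\mu_{1,t}\big(y_1(0:t-1)\big),\qquad u_2(t)=\mu_{2,t}\big(y(0:t-1)\big), \tag{3}$$

with linear maps $\mu_{i,t}$. We call such a controller *admissible* if it is stabilizing in the following sense:

- $x(t)$ and $u(t)$ have bounded second moments;
- in the absence of noise, they tend to zero from every $x(0)$.

This includes every internally stabilizing time-invariant controller of the form (3), of any order. The cost is

$$J=\limsup_{M\to\infty}\frac1M\sum_{t=0}^{M-1}\mathbf E\,c(x(t),u(t)),\qquad c(x,u)=\begin{bmatrix}x\\u\end{bmatrix}^T\begin{bmatrix}Q&S\\S^T&R\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}, \tag{4}$$

with a positive definite weight. By linearity, changing $x(0)$ adds to $(x,u)$ a term that tends to zero in mean square. Hence the cost of an admissible controller does not depend on $x(0)$.

## 3 Solution for Two Interconnected Systems

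### 3.1 Main Result

**Theorem 1.** *Consider the problem (1)–(4) and the Riccati equations*

$$P=(A-KC)P(A-KC)^T+W-KU^T-UK^T+KVK^T, \tag{5}$$

$$\Pi=(A-BL)^T\Pi(A-BL)+Q-L^TS^T-SL+L^TRL, \tag{6}$$

$$P_1=FP_1F^T+G\Sigma G^T, \tag{7}$$

$$\Delta=F^T\Delta F+H^T\Lambda H, \tag{8}$$

*where*

$$\Sigma=CPC^T+V,\qquad \Lambda=B^T\Pi B+R,$$

$$F=A-K_1C_1-B_2L_2,\qquad G=K-K_1I_1^T,\qquad H=L-I_2L_2,$$

*and the gains are*

$$K=(APC^T+U)\Sigma^{-1},\qquad L=\Lambda^{-1}(B^T\Pi A+S^T), \tag{9}$$

$$K_1=\big((A-B_2L_2)P_1C_1^T+K\Sigma I_1\big)\big(C_1P_1C_1^T+\Sigma_{11}\big)^{-1}, \tag{10}$$

$$L_2=\big(B_2^T\Delta B_2+\Lambda_{22}\big)^{-1}\big(B_2^T\Delta(A-K_1C_1)+I_2^T\Lambda L\big). \tag{11}$$

*Suppose they have a stabilizing solution, that is, one for which $A-KC$, $A-BL$ and $F$ are stable. Then the controller*

$$\begin{aligned}\hat z^+&=(A-K_1C_1-BL)\hat z+K_1y_1, & \hat z(0)&=0,\\ z^+&=(A-KC)z+Bu+Ky, & z(0)&=0,\\ u&=-L\hat z-I_2L_2(z-\hat z)\end{aligned} \tag{12}$$

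*is admissible and minimizes $J$ among all admissible controllers. Its cost is*

$$J^*=\operatorname{tr}(\Pi W)+\operatorname{tr}(\Lambda LPL^T)+\operatorname{tr}(\Lambda HP_1H^T). \tag{13}$$

### 3.2 Optimal Controller Derivation

Equations (5)–(8) are stable Lyapunov equations with positive semidefinite forcing terms. Thus $P,\Pi,P_1,\Delta\succeq0$ and $\Lambda\succ0$. Clearing the inverses in (10) and (11) gives

$$\alpha:=FP_1C_1^T+G\Sigma I_1=0,\qquad \beta:=B_2^T\Delta F+I_2^T\Lambda H=0. \tag{14}$$

#### 3.2.1 State Estimation under an Arbitrary Controller

Fix any admissible controller. Since $J$ does not depend on the initial state, take $x(0)=z(0)+\tilde x(0)$, where $z(0)\sim\mathcal N(0,P_1)$ and $\tilde x(0)\sim\mathcal N(0,P)$ are independent of each other and of the noise. Starting from this $z(0)$ and from $\hat z(0)=0$, define auxiliary signals by

$$z^+=(A-KC)z+Bu+Ky,\qquad \hat z^+=F\hat z+Ba+K_1y_1,\qquad a=u+I_2L_2z. \tag{15}$$

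Note that the first block of $a$ is $u_1$. Introduce the errors and innovations

$$\tilde x=x-z,\qquad \tilde z=z-\hat z,\qquad e=y-Cz,\qquad \epsilon=y_1-C_1\hat z .$$

When we subtract the recursions, the input cancels:

$$\tilde x^+=(A-KC)\tilde x+w-Kv,\qquad e=C\tilde x+v, \tag{16}$$

$$\tilde z^+=F\tilde z+Ge,\qquad \epsilon=C_1\tilde z+I_1^Te. \tag{17}$$

So these four signals are jointly Gaussian with zero mean, whatever the controller.

**Lemma 2.** *For every $t$, the errors $\tilde x(t)$ and $\tilde z(t)$ have covariances $P$ and $P_1$, and*

*(a) $\tilde x(t)$ and $e(t)$ are independent of $(z(t),\hat z(t),u(t))$;*

*(b) $\tilde z(t)$ is independent of $y_1(0:t-1)$.*

*Proof.* By (5), $\tilde x(t)$ has covariance $P$ for all $t$. Hence $e(t)$ has covariance $\Sigma$, and

$$\mathbf E\,\tilde x^+e^T=APC^T+U-K\Sigma=0.$$

Let $\mathcal E_t=(z(0),e(0:t-1))$. If $\tilde x(t)$ is uncorrelated with $\mathcal E_t$, then by (16) so are $e(t)$ and $\tilde x(t+1)$. The last display then makes $\tilde x(t+1)$ uncorrelated with $\mathcal E_{t+1}$. By induction and Gaussianity, $\tilde x(t)$ and $e(t)$ are independent of $\mathcal E_t$. Since $y=Cz+e$, induction in (3) and (15) shows that $y(0:t-1)$, $u(t)$, $z(t)$ and $\hat z(t)$ are functions of $\mathcal E_t$. This proves (a).

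Now repeat the argument for (17), with $e$ as the noise. Both $\tilde z(t)$ and $\epsilon(0:t-1)$ are functions of $\mathcal E_t$, and so are independent of $e(t)$. By (7), $\tilde z(t)$ has covariance $P_1$, and $\mathbf E\,\tilde z^+\epsilon^T=\alpha=0$. The same induction shows that $\tilde z(t)$ is independent of $\epsilon(0:t-1)$. By the triangular structure (2),

$$\hat z_1^+=F_{11}\hat z_1+B_{11}u_1+I_1^TK_1y_1,\qquad y_1=C_{11}\hat z_1+\epsilon .$$

Together with (3), this shows inductively that $\hat z_1(t)$ and $y_1(0:t-1)$ are functions of $\epsilon(0:t-1)$. This proves (b). ∎

#### 3.2.2 Cost Decomposition

Equations (6) and (9) give the usual completion of squares: for all vectors $x$ and $u$,

$$c(x,u)+\|Ax+Bu\|_\Pi^2=\|x\|_\Pi^2+\|u+Lx\|_\Lambda^2 . \tag{18}$$

Define the residual $r=a+H\hat z$. Then $u+Lx=r+H\tilde z+L\tilde x$. By Lemma 2(a), $\tilde x$ is independent of $r+H\tilde z$. Also, $w(t)$ is independent of $(x(t),u(t))$. Taking expectations in (18), we obtain

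$$\mathbf E\,c(x,u)+\mathbf E\|x^+\|_\Pi^2-\mathbf E\|x\|_\Pi^2=J^*+\mathbf E\|r\|_\Lambda^2+2\,\mathbf E\,\tilde z^TH^T\Lambda r . \tag{19}$$

### 3.3 Finding the Optimal Controller

The last term of (19) telescopes. By Lemma 2(b), $\tilde z^+$ is independent of $y_1$. By Lemma 2(a), $e$ is independent of $(\hat z,a)$. Therefore (15) and (17) give

$$\mathbf E\,(\tilde z^+)^T\Delta\hat z^+=\mathbf E\,(\tilde z^+)^T\Delta(F\hat z+Ba)=\mathbf E\,\tilde z^TF^T\Delta(F\hat z+Ba).$$

Add $\mathbf E\,\tilde z^TH^T\Lambda r=\mathbf E\,\tilde z^TH^T\Lambda(H\hat z+a)$ and use (8):

$$\mathbf E\,(\tilde z^+)^T\Delta\hat z^++\mathbf E\,\tilde z^TH^T\Lambda r=\mathbf E\,\tilde z^T\Delta\hat z+\mathbf E\,\tilde z^T(F^T\Delta B+H^T\Lambda)a . \tag{20}$$

The last term of (20) is zero. Indeed, the second block of $a$ is multiplied by $\beta^T=0$, and the first block is $u_1$, which is independent of $\tilde z$ by Lemma 2(b).

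With $\phi=\mathbf E\big(\|x\|_\Pi^2+2\tilde z^T\Delta\hat z\big)$, equations (19) and (20) become

$$\mathbf E\,c(x,u)=J^*+\mathbf E\|r\|_\Lambda^2+\phi-\phi^+ .$$

The sequence $\phi$ is bounded, because $x$, $\tilde z$ and $\hat z=x-\tilde x-\tilde z$ have bounded second moments. Averaging over time, every admissible controller satisfies

$$J=J^*+\limsup_{M\to\infty}\frac1M\sum_{t=0}^{M-1}\mathbf E\|r(t)\|_\Lambda^2\;\ge\;J^*. \tag{21}$$

It remains to check that (12) attains this bound. That controller is the pair of recursions (15), started at zero and closed by the rule $a=-H\hat z$. Its state $\hat z$ depends only on past values of $y_1$, so it has the form (3), and $\hat z^+=(A-BL)\hat z+K_1\epsilon$. By (16) and (17), the closed loop is block triangular in the coordinates $(\tilde x,\tilde z,\hat z)$, with stable diagonal blocks $A-KC$, $F$ and $A-BL$. So (12) is admissible.

The states of (12) and the auxiliary signals (15) are driven by the same $u$ and $y$. Their differences therefore obey

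$$\delta z^+=(A-KC)\,\delta z,\qquad \delta\hat z^+=F\,\delta\hat z+B_2L_2\,\delta z,$$

and tend to zero in mean square. Since $r$ is a linear function of these differences, (21) gives $J=J^*$. **This completes the proof of Theorem 1.** ∎

### 3.4 Why the Correction Is Needed

Two expressions in [3] are misprints, since their dimensions do not match in general. In [3, (7)], $KU$ and its transpose should be $KU^T$ and its transpose. In [3, (15)], the cross covariance $KCPC_1^T+VI_1$ should be $K(CPC_1^T+VI_1)=K\Sigma I_1$. With these repairs, the equations of [3] for $P,\Pi,P_1,K,L,K_1$ are (5)–(7), (9) and (10), and the controller of [3] is (12).

The substantive difference is that [3] replaces (8) and (11) by

$$\Pi_2=F^T\Pi_2F+Q-L_2^TS_2^T-S_2L_2+L_2^TR_{22}L_2, \tag{22}$$

$$B_2^T\Pi_2F+S_2^T-R_{22}L_2=0, \tag{23}$$

where $S_2=SI_2$. To compare the two versions, set $\Pi_2=\Pi+\Delta$ and use (9) and (18), the latter with $u=-I_2L_2x$. Equations (8) and (11) then become (22) and (23) with the additional terms

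$$(F+K_1C_1)^T\Pi(F+K_1C_1)-F^T\Pi F\qquad\text{and}\qquad B_2^T\Pi K_1C_1, \tag{24}$$

on the right of (22) and on the left of (23), respectively. These terms cannot be dropped.

**Example.** Let system 1 have two states and system 2 one state, with scalar $u_i$ and $y_i$. Take

$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}0&1&0\\1&0&0\end{bmatrix}.$$

Let $W,Q,R$ be identity matrices and let $U,V,S$ be zero, so that the misprints play no role. Substitution shows that the equations of [3] are solved by

$$P=I,\quad K=AC^T,\quad \Pi=\operatorname{diag}\big(\tfrac52,\tfrac32,1\big),\quad L=\begin{bmatrix}0&0&0\\0&\tfrac12&0\end{bmatrix},$$

$$P_1=\operatorname{diag}(0,1,0),\quad K_1=\begin{bmatrix}0&0&1\end{bmatrix}^T,\quad \Pi_2=\operatorname{diag}(2,1,1),\quad L_2=0.$$

The matrices $A-KC$, $A-BL$ and $F$ are nilpotent, so this solution is stabilizing. In (12) the first two entries of $\hat z$ remain zero, and hence $u\equiv0$. The steady-state variances of the three states are $1,2,3$, and $J=6$.

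Now take the admissible controller $u_1=0$, $u_2(t)=-\tfrac12y_2(t-1)$. The state variances are $1,2,\tfrac94$, and $u_2$ has variance $\tfrac14$. Thus $J=\tfrac{11}2<6$. This is the controller of Theorem 1, obtained with

$$P_1=\operatorname{diag}\big(0,1,\tfrac18\big),\quad K_1=\begin{bmatrix}0&0&\tfrac34\end{bmatrix}^T,\quad \Delta=0,\quad L_2=\begin{bmatrix}0&\tfrac12&0\end{bmatrix}.$$

### 3.5 Finding the Gains $K_1$ and $L_2$

The next result is not used in the proof of Theorem 1. It shows that Theorem 1 covers every system that satisfies the hypothesis of [3]. The reduction to off-diagonal blocks follows [4, 5], and the last step is the policy improvement step of [9].

**Proposition 3.** *If the equations of [3], with the two misprints repaired, have a stabilizing solution, then so do (5)–(11).*

*Proof.* Keep $P$, $\Pi$, $I_1^TK_1$ and $L_2I_2$ from the given solution, and treat $k=I_2^TK_1$ and $l=L_2I_1$ as free. The matrix $F$ is block lower triangular, and only $F_{21}=A_{21}-kC_{11}-B_{22}l$ varies. So $F$ stays stable, and (7) and (8) define $P_1,\Delta\succeq0$ for every $(k,l)$. Since $\Sigma,\Lambda\succ0$, it suffices to make the matrices $\alpha$ and $\beta$ in (14) vanish.

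By triangularity, $(P_1)_{11}$, $\Delta_{22}$, $I_1^T\alpha$ and $\beta I_2$ do not depend on $(k,l)$, so we may evaluate them at the given gains. There $I_1^T\alpha=0$ by (10). Since $C_1I_2=0$, the first term in (24) has zero $(2,2)$ block, and the second vanishes when multiplied by $I_2$. Hence $(\Pi+\Delta)_{22}$ and $(\Pi_2)_{22}$ solve the same stable Lyapunov equation and are equal. Then (23) gives $\beta I_2=0$. Thus

$$I_1^T\alpha=0,\qquad \beta I_2=0\qquad\text{for all }(k,l). \tag{25}$$

Consider

$$f(k,l)=\operatorname{tr}(\Lambda HP_1H^T)=\sum_{j\ge0}\operatorname{tr}\big(\Lambda\,(HF^jG)\,\Sigma\,(HF^jG)^T\big).$$

Only the blocks $HI_1$, $F_{21}$ and $I_2^TG$ vary. They do so affinely, and no term in the block expansion of $HF^jG$ contains two of them. So $f$ is a nonnegative polynomial of degree at most two, and it has a minimizer. Differentiating (7) and using (8) gives

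$$df=-2\operatorname{tr}(dK_1^T\,\Delta\alpha)-2\operatorname{tr}(dL_2^T\,\beta P_1).$$

At a minimizer, therefore, $I_2^T\Delta\alpha=0$ and $\beta P_1I_1=0$. By (25), $\alpha^T\Delta\alpha=0$ and $\beta P_1\beta^T=0$. Hence $\Delta\alpha=0$ and $\beta P_1=0$.

Put $D=B_2^T\Delta B_2+\Lambda_{22}$, replace $L_2$ by $L_2+D^{-1}\beta$, and mark the new quantities with primes. By (25), only $l$ changes. Since $\beta P_1=0$, we have $F'P_1=FP_1$, so $P_1$ and $\alpha$ are unchanged. Expanding (8) gives

$$\Delta-\Delta'=F'^T(\Delta-\Delta')F'+\beta^TD^{-1}\beta .$$

As $\beta(F')^jI_2=0$ for all $j\geq 0$, it follows that $\Delta'I_2=\Delta I_2$. Consequently $\beta'=\beta-DD^{-1}\beta=0$, and still $\Delta'\alpha=0$.

Finally, with these new values, replace $K_1$ by $K_1+\alpha(C_1P_1C_1^T+\Sigma_{11})^{-1}$. Only $k$ changes. The transposed argument shows that $\Delta$, $\beta$ and $P_1I_1$ are unchanged and that $\alpha$ becomes zero. ∎

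## 4 Discussion

The derivation in [3] minimizes the costs attached to $\hat z$ and $\tilde z$ separately. But $\tilde z$ enters the innovation that drives $\hat z$, so the choice of $L_2$ affects both costs. The terms (24) account for this effect.

In the proof above, each coupled gain condition is used once. The condition $\alpha=0$ makes $\tilde z$ independent of everything controller 1 knows. The condition $\beta=0$ removes the action of controller 2 from the cross term. The auxiliary signal $\hat z$ need not be a conditional mean under the competing controller, so that controller's own estimation problem never has to be solved.

Identity (21) also measures suboptimality exactly: the excess cost of an admissible controller is the average weighted power of its residual $r$. Linearity of the competitor was used only to choose the law of $x(0)$. Hence, if $x(0)\sim\mathcal N(0,P+P_1)$, the same proof shows that (12) is optimal among all measurable policies with the information pattern (3) for which $x$ and $u$ have bounded second moments.

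We make no claim about the extension to $N$ systems, or about the linear matrix inequality formulation, that are suggested in the discussion of [3].

## References

[1] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 6(1):131–147, 1968.

[2] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Transactions on Automatic Control*, 17(1):15–22, 1972.

[3] A. Gattami and O. Khorsand. On optimal distributed output-feedback control over acyclic graphs. arXiv:1204.3876, 2012.

[4] L. Lessard and S. Lall. Optimal control of two-player systems with output feedback. *IEEE Transactions on Automatic Control*, 60(8), 2015. arXiv:1303.3644.

[5] L. Lessard and A. Nayyar. Structural results and explicit solution for two-player LQG systems on a finite time horizon. In *Proceedings of the IEEE Conference on Decision and Control*, 2013. arXiv:1303.3256.

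[6] T. Tanaka and P. A. Parrilo. Optimal output feedback architecture for triangular LQG problems. arXiv:1403.4330, 2014.

[7] M. Afshari and A. Mahajan. Decentralized linear quadratic systems with major and minor agents and non-Gaussian noise. arXiv:2004.11856, 2020.

[8] K. J. Åström. *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[9] G. A. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Transactions on Automatic Control*, 16(4):382–384, 1971.
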